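\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\jb}[1]{\langle#1\rangle}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Edge Recovery by Two-parameter\\ Mumford--Shah Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

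\begin{document}

\maketitle

\begin{abstract}
  We consider Mumford--Shah regularisation of linear ill-posed problems on
  $\R^d$, $d\ge2$, whose normal operator is an elliptic Fourier multiplier of
  order $-2a$ with $a>d/2-1$. This includes the Radon transform in every
  dimension. The functional is minimised under a pointwise bound, which the
  true image satisfies with a margin. For compactly supported, piecewise
  continuous images whose edges obey a uniform contrast and thickness
  condition, we give an a priori parameter choice under which the edge sets of
  all global minimisers converge in the Hausdorff distance at the rate
  $\delta^{2/(2a+d)}$, where $\delta$ is the noise level. No source condition
  is needed, and the true image may have infinite Mumford--Shah energy. If the
  constant in the edge condition is small, then no method attains a better
  order. In that case it is also necessary that the weights $\alpha$ and
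  $\beta$ of the gradient term and the edge term vanish at different rates: an
  a priori choice with $\alpha,\beta\to0$ recovers the edges of all such images
  only if $\beta\asymp\alpha^{(2a+1)/(2a+2)}$.
\end{abstract}

\section{Introduction}

Multi-parameter Tikhonov regularisation approximates the solution $u^\dagger$ of
an ill-posed equation $Au=y$, given data with $\norm{y^\delta-y}\le\delta$, by a
minimiser of
\[
\norm{Au-y^\delta}^2+\sum_k\alpha_k\mathcal{R}_k(u)\;.
\]
Grasmair~\cite{Gra11} proved stability and convergence of this method in great
generality. His convergence condition, which here reads
$\delta^2/\sum_k\alpha_k\to0$, was designed to let the parameters vanish at
different rates. The error estimates in~\cite{Gra11}, however, show no benefit
of this freedom, as each of them is best when all parameters but one are zero.
That paper ends by pointing out that it is unclear in which distance the
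optimality of a multi-parameter method should be measured.

We take up these questions for the first example named in~\cite{Gra11}, the
Mumford--Shah model~\cite{MumSha89}. The functional is
\begin{equation}\label{eq:T}
  \mathcal{T}(u):=\norm{Au-y^\delta}^2+\alpha\int|\nabla u|^2\,dx+\beta\,\Hd(J_u)\,,
\end{equation}
where $J_u$ is the jump set of $u$. As usual, a pointwise bound on $u$ is added
in order to ensure that minimisers exist. The two regularisation terms are not
coercive separately, so that the theory of~\cite{Gra11} does not apply. On the
other hand, the purpose of the model singles out an error measure. One
minimises~\eqref{eq:T} in order to find the edges of $u^\dagger$, and one wants
to know that no edge is missed and no false edge is created. This is convergence
of the edge sets in the Hausdorff distance.

For $A=\mathrm{Id}$ and piecewise smooth planar images, Hausdorff convergence was
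proved by Richardson~\cite{Ric92}. For ill-posed problems, regularising
properties of~\eqref{eq:T} and of its piecewise constant variant have been
studied in~\cite{JiaMaaPag14,KlaRam13,RamRin10,RonSan01}. In particular, Jiang,
Maass and Page~\cite{JiaMaaPag14} obtain convergence of the edge sets in the
sense of $\sigma$-convergence. This notion does not exclude small false edges
far from the true ones, and it provides no rate. For total variation
regularisation, Hausdorff convergence of level set boundaries is known under a
source condition~\cite{ChaDuvPeyPoo17,IglMerSch18}, and recovery of the
structure of piecewise constant images under a non-degenerate source
condition~\cite{DeCDuvPet23}. These proofs rest on convex duality, which is not
available for~\eqref{eq:T}. We know of no earlier proof that the edge sets of
minimisers of~\eqref{eq:T} converge in the Hausdorff distance for an ill-posed
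problem.

In this paper, we work on $\R^d$ and assume that $A^*A$ is an elliptic Fourier
multiplier of order $-2a$ with $a>d/2-1$. The true image has compact support and
keeps a positive distance from the pointwise bound. It is uniformly continuous
on balls that avoid a compact set $\Gamma$, along which it satisfies a uniform
contrast and thickness condition. Corners, junctions and fractal edges are
allowed. We choose
\begin{equation}\label{eq:choice}
  \alpha=t^{2a+2}\,,\qquad \beta=\theta\,t^{2a+1}\,,
\end{equation}
where $\theta$ is a small constant and $t$ is a large multiple of
$\delta^{2/(2a+d)}$. Theorem~\ref{th:main} states that, for small $\delta$, the
edge set of every global minimiser is within Hausdorff distance $O(t)$ of
$\Gamma$, and that outside an $O(t)$-neighbourhood of $\Gamma$ the image is
recovered uniformly up to a prescribed tolerance. For the planar Radon
transform this means
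\[
\alpha\asymp\delta^2\,,\qquad\beta\asymp\delta^{4/3}\,,\qquad
\text{Hausdorff error }O(\delta^{2/3})\;.
\]
Here $\delta^2/\alpha$ does not tend to zero, whereas $\delta^2/(\alpha+\beta)$
does.

We then show that the result is sharp in three respects, the first two of which
concern image classes with a small constant in the edge condition. First, no
method has a better order of convergence. Second, the coupling
in~\eqref{eq:choice} is forced for a priori choices. If $\theta$ is large, then
the minimisers for exact data have no edges at all. If $\theta\to0$, then false
edges persist for some image of finite Mumford--Shah energy. In particular,
keeping $\beta/\alpha$ fixed, which reduces~\eqref{eq:T} to a single-parameter
method, fails for a piecewise H\"older continuous image. Third, for $a<d/2-1$
arbitrarily small noise can create an edge at any prescribed place.

Comparing $\mathcal{T}(u)$ with $\mathcal{T}(u^\dagger)$, as in the method of
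variational inequalities, is of no use here. The latter value may be infinite,
and a false edge may carry very little energy. We therefore estimate the energy
in each ball of radius comparable to $t$, and then apply the decay lemma of
De~Giorgi, Carriero and Leaci~\cite{DeGCarLea89}. The obstacles are the
non-locality of the similarity term and the Lagrange multiplier of the pointwise
bound. We treat both by a Caccioppoli inequality for the back-projected residual
$A^*(y^\delta-Au)$, which is iterated from scale one down to scale $t$.
Caccioppoli inequalities with tail terms are familiar from non-local elliptic
equations~\cite{DiCKuuPal16}, and uniform local energy bounds for another
non-local interface problem were obtained in~\cite{AlbChoOtt09}. The
interpretation of the two parameters as a length and a contrast threshold goes
back, for $A=\mathrm{Id}$, to Blake and Zisserman~\cite{BlaZis87}.

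\section{Preliminaries}

We write $B_\rho(x)$ for open balls, $B_\rho:=B_\rho(0)$, and
$\jb{x}:=(1+|x|^2)^{1/2}$. The Fourier transform is unitary, $\norm{\cdot}_s$ is
the norm of $H^s(\R^d)$, and $(\cdot,\cdot)$ is the pairing of $H^s$ with
$H^{-s}$. Oscillations of functions are understood in the essential sense. For
special functions of bounded variation we refer to~\cite{AmbFusPal00}; the
symbol $\nabla u$ denotes the approximate gradient. The following assumption is
in force throughout.

\begin{assumption}\label{ass:A}
  Let $d\ge2$, $a>0$, and $b:=\min\{a,1\}$. The function
  $p\colon\R^d\setminus\{0\}\to\R_{>0}$ is even and smooth, $1/p$ is integrable
  on $B_1$, and
  \begin{equation}\label{eq:symbol}
    c_0|k|^{2a}\le p(k)\le C_0\jb{k}^{2a}\,,\qquad
    |\partial^\mu p(k)|\le C_\mu\bigl(|k|^{2a}+|k|^b\bigr)|k|^{-|\mu|}
  \end{equation}
  for all multi-indices $\mu\neq0$, with $c_0>0$. Let $V\subset H^{-a}(\R^d)$ be
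  the real Hilbert space with norm
  \[
  \norm{u}_V^2:=\int|\hat u(k)|^2\,p(k)^{-1}\,dk\;.
  \]
  The operator $A$ maps $V$ linearly into a Hilbert space $Y$, and
  $\norm{Au}=\norm{u}_V$.
\end{assumption}

\begin{remark}
  The space $V$ contains all compactly supported $L^2$ functions. By the Fourier
  slice theorem~\cite{Nat86}, the Radon transform with values in
  $L^2(S^{d-1}\times\R)$ satisfies the assumption with $p(k)$ a multiple of
  $|k|^{d-1}$. Thus $a=(d-1)/2>d/2-1$. The assumption also covers convolutions
  on $L^2(\R^d)$ for which $(A^*A)^{-1}$ has a positive elliptic symbol in the
  class $S^{2a}$, for instance $A=(1-\Delta)^{-a/2}$. For $d=2$, the condition
  $a>d/2-1$ is no restriction.
\end{remark}

For $\alpha,\beta>0$ we minimise~\eqref{eq:T} over
\[
X:=\bigl\{u\in V\cap SBV_{\mathrm{loc}}(\R^d):|u|\le1\bigr\}\;.
\]
Minimisers are always global ones. We abbreviate
\[
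\M(u;U):=\alpha\int_U|\nabla u|^2\,dx+\beta\,\Hd(J_u\cap U)\,,\qquad
\M(u):=\M(u;\R^d)\;.
\]
The \emph{edge set} $K_u$ is the support of the restriction of $\Hd$ to $J_u$.
If $\M(u)<\infty$, then $u\in H^1(B)$ for every ball $B$ disjoint from $K_u$.
The Hausdorff distance is denoted by $d_H$, with $d_H(\emptyset,\Gamma)=+\infty$
for $\Gamma\ne\emptyset$.

\begin{proposition}
  For all $\alpha,\beta>0$ and $y^\delta\in Y$, the functional $\mathcal{T}$ has
  a minimiser in $X$.
\end{proposition}

\begin{proof}
  We have $\mathcal{T}(0)<\infty$. A minimising sequence is bounded in $V$ and
  in $L^\infty$, and $\M$ is bounded along it. By Ambrosio's compactness and
  lower semi-continuity theorem~\cite[Theorems~4.7 and~4.8]{AmbFusPal00},
  applied on increasing balls, a sub-sequence converges in $L^1_{\mathrm{loc}}$
  and weakly in $V$ to an element of $X$, and each term of~\eqref{eq:T} is lower
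  semi-continuous along it.
\end{proof}

We fix $\kappa\in(0,1)$ and call a measurable function $u^\dagger$
\emph{admissible} if it vanishes outside $B_1$ and $|u^\dagger|\le1-\kappa$. The
radius one of the support and the value one of the pointwise bound are only
normalisations.

\begin{definition}\label{de:class}
  Let $0<h<1$, and let $\omega\colon\R_{>0}\to\R_{\ge0}$ be non-decreasing with
  $\omega(0+)=0$. The class $\mathcal{P}(h,\omega)$ consists of the admissible
  functions $u^\dagger$ for which there is a non-empty compact set $\Gamma$ with
  the following properties:
  \begin{itemize}
  \item[(P1)] $\osc_{B_\rho(x)}u^\dagger\le\omega(\rho)$ whenever
    $B_\rho(x)\cap\Gamma=\emptyset$.
  \item[(P2)] For $x\in\Gamma$ and $0<\rho\le h$, the ball $B_\rho(x)$ contains
    two balls $B'$ and $B''$ of radius $h\rho$ such that
    $\essinf_{B'}u^\dagger\ge\esssup_{B''}u^\dagger+h$.
  \end{itemize}
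\end{definition}

The set $\Gamma$ is determined by $u^\dagger$, as it consists of the points of
essential discontinuity. Neither $\Hd(\Gamma)<\infty$ nor any differentiability
of $u^\dagger$ is assumed.

From the regularity theory of the Mumford--Shah functional we need the decay
lemma of~\cite{DeGCarLea89}, in the form of~\cite[Lemma~7.14]{AmbFusPal00}. For
a ball $B$ let $F(w,B):=\int_B|\nabla w|^2+\Hd(J_w\cap B)$. If this is finite,
let $\mathrm{Dev}(w,B)$ be the supremum of $F(w,B)-F(v,B)$ over all
$v\in SBV_{\mathrm{loc}}$ that coincide with $w$ outside a compact subset of
$B$.

\begin{lemma}\label{le:decay}
  There exists $C_d>0$, and for every $\tau\in(0,1)$ there exist
  $\eps_\tau,\sigma_\tau>0$, such that the following holds. If
  $w\in SBV_{\mathrm{loc}}(\R^d)$ has finite energy on $B_\rho(z)$,
  \[
  \Hd\bigl(J_w\cap B_\rho(z)\bigr)\le\eps_\tau\rho^{d-1}\,,\quad\text{and}\quad
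  \mathrm{Dev}\bigl(w,B_\rho(z)\bigr)\le\sigma_\tau F\bigl(w,B_\rho(z)\bigr)\,,
  \]
  then $F(w,B_{\tau\rho}(z))\le C_d\,\tau^dF(w,B_\rho(z))$.
\end{lemma}

From now on, $u^\dagger$ is admissible, $\norm{y^\delta-Au^\dagger}\le\delta$,
and $u$ is a minimiser of $\mathcal{T}$. Let $Af$ be the projection of
$y^\delta$ onto the closed subspace $A(V)$. Then
$\norm{f-u^\dagger}_V\le\delta$, and $\mathcal{T}$ differs from
$\norm{\cdot-f}_V^2+\M$ by a constant. Let $P$ be the Fourier multiplier with
symbol $p$, and define the back-projected residual $\xi$ by
\[
\hat\xi:=(\hat f-\hat u)/p\,,\qquad\text{so that}\qquad P\xi=f-u\;.
\]
The Cauchy--Schwarz inequality and Assumption~\ref{ass:A} give
\begin{equation}\label{eq:xiglobal}
  \norm{\hat\xi}_{L^1(B_1)}+\norm{\jb{k}^a\hat\xi}_{L^2(\R^d\setminus B_1)}
  \le C\norm{u-f}_V\;.
\end{equation}
The minimality of $u$ implies that
\begin{equation}\label{eq:min}
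  \M(u)+2\int\xi g\,dx\le\M(u+g)+\norm{g}_V^2
\end{equation}
for every compactly supported $g$ with $u+g\in X$.

For $0<r\le1$, the \emph{problem at scale $r$} is obtained by replacing $u$,
$u^\dagger$ and $f$ by $u(r\,\cdot)$, $u^\dagger(r\,\cdot)$ and $f(r\,\cdot)$,
and dividing the functional by $r^{2a+d}$. It has the same form as the original
problem, with
\begin{gather*}
  p_r(k)=r^{2a}p(k/r)\,,\qquad \xi_r(x)=r^{-2a}\xi(rx)\,,\\
  \alpha_r=\alpha r^{-2a-2}\,,\qquad\beta_r=\beta r^{-2a-1}\,,\qquad
  \delta_r=\delta r^{-a-d/2}\;.
\end{gather*}
The symbols $p_r$ satisfy~\eqref{eq:symbol} with the same constants as $p$.
Below, $C$ and $c$ denote positive constants that depend only on $d$, $a$,
$\kappa$, the original symbol $p$, and fixed cut-off functions. In particular,
they do not depend on $r$. The constant in~\eqref{eq:xiglobal} and the size of
the support of $u^\dagger$ are not uniform in $r$; they will enter the estimates
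only at scale one.

\section{Local Estimates}

In this section we consider the problem at some scale $r\in(0,1]$ with
$\alpha_r\le1$. We omit the index $r$, except in Proposition~\ref{pr:apriori}
and in the statement of Proposition~\ref{pr:detect}.

\subsection{The Residual}

Fix $\chi\in C_c^\infty(B_1)$ with $\chi\ge0$ and $\int\chi=1$, and
$\zeta\in C_c^\infty(B_2)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_1$.
Translates are written as $\chi_x:=\chi(\cdot-x)$, and
$\chi^{(s)}:=s^{-d}\chi(\cdot/s)$ serves as a mollifier. We also fix an integer
$m>\max\{a,d/2+1\}$ and set $\nu:=b/(2+2b)\le1/4$. The residual is measured by
\[
N_s(x):=\norm{\chi_x\xi}_s^2\quad(s\le a)\,,\qquad \Xi:=\sup_xN_a(x)^{1/2}\;.
\]
By~\eqref{eq:xiglobal}, $\Xi$ is finite. For a bounded function $\Phi\ge0$ let
\[
W\Phi(x):=\int\jb{x-z}^{-d-b}\Phi(z)\,dz\,,\qquad
\Phi^*(x):=\sup_z\,\jb{x-z}^{-b/2}\Phi(z)\;.
\]
Then $\Phi\le\Phi^*<\infty$, and the inequality $\jb{x+z}\le2\jb{x}\jb{z}$ shows
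that
\begin{equation}\label{eq:star}
  (W\Phi)^*\le C\,\Phi^*\;.
\end{equation}

\begin{lemma}\label{le:garding}
  For every real $\phi\in C_c^\infty(\R^d)$ we have, with constants depending on
  $\phi$,
  \begin{align}
    \norm{\phi_x\xi}_a^2+\norm{\phi_xP\xi}_{-a}^2&\le C\,WN_a(x)\,,\label{eq:upper}\\
    (\phi_x\xi,\phi_xP\xi)&\ge c\norm{\phi_x\xi}_a^2-C\,WN_{a-1}(x)\;.\label{eq:garding}
  \end{align}
\end{lemma}

\begin{proof}
  We may take $x=0$. Let $\vartheta\in C_c^\infty(B_2)$ be even, with
  $0\le\vartheta\le1$ and $\vartheta=1$ on $B_1$. Split $P=P_1+P_0$ according to
  the symbols
  \[
  p_1:=(1-\vartheta)p+\vartheta\,,\qquad p_0:=\vartheta\,(p-1)\;.
  \]
  Then $p_1\in S^{2a}$ and $p_1\ge c\jb{k}^{2a}$. By the standard symbolic
  calculus~\cite[Chapter~VI]{Ste93}, the commutator $[\phi,P_1]$ is bounded from
  $H^{a-1}$ to $H^{-a}$, and outside $B_1$ the kernel of $P_1$ decreases rapidly
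  together with its derivatives.

  By~\eqref{eq:symbol} and because $d\ge2$, the symbol $p$ has a limit $p(0)$ at
  the origin, and $|\partial^\mu(p-p(0))|\le C|k|^{b-|\mu|}$ on $B_2$ for all
  $\mu$, including $\mu=0$. Hence the dyadic piece of $\vartheta\,(p-p(0))$ at
  frequency $2^j\le2$ has a kernel bounded by $C2^{j(d+b)}\jb{2^jz}^{-d-2}$, and
  each derivative of the kernel obeys a bound of the same form. Summing over
  $j$, we find that the kernel of $P_0$ and its derivatives are
  $O(\jb{z}^{-d-b})$. All these bounds depend on $p$ only through the constants
  in~\eqref{eq:symbol}.

  The operator $Z:=\phi P-P_1\phi=[\phi,P_1]+\phi P_0$ is thus bounded from
  $H^{a-1}$ to $H^{-a}$. If $B_2(z)$ does not meet the support of $\phi$, then
  $Z(\chi_z\xi)=\phi P(\chi_z\xi)$, and the kernel bounds apply. Therefore
  \[
  \norm{Z(\chi_z\xi)}_{-a}\le C\jb{z}^{-d-b}N_{a-1}(z)^{1/2}
  \qquad\text{for all }z\;.
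  \]
  From $\xi=\int\chi_z\xi\,dz$ and the Cauchy--Schwarz inequality we obtain
  $\norm{Z\xi}_{-a}^2\le C\,WN_{a-1}(0)$, and likewise
  $\norm{\phi\xi}_a^2\le C\,WN_a(0)$. Both claims now follow from
  $\phi P\xi=P_1(\phi\xi)+Z\xi$, the bounds
  $c\jb{k}^{2a}\le p_1\le C\jb{k}^{2a}$, and Young's inequality.
\end{proof}

Since $u^\dagger$ need not belong to $X$, we compare $u$ with
\[
\tilde u:=u^\dagger*\chi^{(s)}\,,\qquad s:=\alpha^{1/(2+2b)}\le1\;.
\]
Note that $|\tilde u|\le1-\kappa$ and $s^{2b}=\alpha s^{-2}=\alpha^{2\nu}$. We
set $e:=\tilde u-u$ and
\begin{gather*}
  E(x):=\alpha\int_{B_2(x)}e^2\,,\qquad M(x):=\M\bigl(u;B_1(x)\bigr)\,,\\
  S(x):=\delta^2+\alpha^{2\nu}\bigl(\osc_{B_4(x)}u^\dagger\bigr)^2\;.
\end{gather*}
On $B_3(x)$, the functions $u^\dagger-\tilde u$ and $\nabla\tilde u$ do not
change if we subtract from $u^\dagger$ its mean over $B_4(x)$ and set the result
to zero outside $B_4(x)$. Moreover,
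$\norm{w-w*\chi^{(s)}}_{-a}\le Cs^b\norm{w}_0$ and
$\norm{\nabla(w*\chi^{(s)})}_0\le Cs^{-1}\norm{w}_0$ for $w\in L^2$, and
$\norm{f-u^\dagger}_{-a}\le C\delta$. For fixed $\phi\in C_c^\infty(B_3)$ it
follows that
\begin{equation}\label{eq:data}
  \norm{\phi_x(f-\tilde u)}_{-a}^2+\alpha\int_{B_3(x)}|\nabla\tilde u|^2\le C\,S(x)\;.
\end{equation}
As $e=P\xi-(f-\tilde u)$, this and~\eqref{eq:upper} yield
\begin{equation}\label{eq:eweak}
  \norm{\phi_xe}_{-a}^2\le C\bigl(WN_a(x)+S(x)\bigr)\;.
\end{equation}

The next lemma is the Caccioppoli inequality mentioned in the introduction. The
margin $\kappa$ leaves room for an additional variation that controls the low
frequencies of $\xi$, even where $|u|=1$. This variation respects the pointwise
bound only if $\xi$ is already known to be small.

\begin{lemma}\label{le:cacc}
  There is a constant $\eps_0\in(0,1]$ such that $\Xi\le\eps_0$ and
  $\alpha\le\eps_0$ imply
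  \begin{equation}\label{eq:cacc}
    N_a^*\le C\,(E^*+S^*)\;.
  \end{equation}
\end{lemma}

\begin{proof}
  Given $\eta>0$, choose $\Lambda\ge1$ such that
  $\jb{k}^{2a-2}\le\eta\bigl(\jb{k}^{2a}+\Lambda\jb{k}^{-2m}\bigr)$ for all $k$.
  Then $G:=N_a+\Lambda N_{-m}$ is bounded and $N_{a-1}\le\eta G$. The constants
  $C$ and $c$ in this proof do not depend on $\eta$ and $\Lambda$.

  We estimate $G$ at an arbitrary point, which we take to be the origin. Let
  \[
  \psi:=\Lambda\chi\,(1-\Delta)^{-m}(\chi\xi)\,,\qquad g:=\zeta^2e+\psi\;.
  \]
  Then $\int\xi\psi=\Lambda N_{-m}$ and, by the Sobolev embedding,
  $\norm{\psi}_{C^1}\le C\Lambda N_{-m}^{1/2}\le C\Lambda\eps_0$. If $\eps_0$ is
  small in terms of $\Lambda$, then $|\psi|\le\kappa$. For $0<\lambda\le1$ the
  function
  \[
  u+\lambda g=(1-\lambda\zeta^2)\,u+\lambda\zeta^2(\tilde u+\psi)
  \]
  then belongs to $X$, and its jump set is contained in $J_u$. Inserting
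  $\lambda g$ in~\eqref{eq:min} and letting $\lambda\to0$, we obtain
  \begin{equation}\label{eq:EL}
    \int\xi g\le\alpha\int\nabla u\cdot\nabla g\;.
  \end{equation}
  We have $\nabla g=-\zeta^2\nabla u+\zeta w$ with
  $w:=\zeta\nabla\tilde u+2e\nabla\zeta+\nabla\psi$. Thus
  $\nabla u\cdot\nabla g\le|w|^2/4$, and by~\eqref{eq:data} the right hand side
  of~\eqref{eq:EL} is at most $C(S+E+\alpha\Lambda^2N_{-m})$. For the left hand
  side, \eqref{eq:garding}, \eqref{eq:data} and Young's inequality give
  \[
  \begin{aligned}
    \int\xi g&=(\zeta\xi,\zeta P\xi)-\bigl(\zeta\xi,\zeta(f-\tilde u)\bigr)+\Lambda N_{-m}\\
    &\ge c\norm{\zeta\xi}_a^2+\Lambda N_{-m}-C\,WN_{a-1}-C\,S\;.
  \end{aligned}
  \]
  Because $N_a=\norm{\chi\zeta\xi}_a^2\le C\norm{\zeta\xi}_a^2$, we arrive at
  $G\le C(\eta\,WG+\alpha\Lambda G+E+S)$ at every point. By~\eqref{eq:star},
  \[
  G^*\le C(\eta+\alpha\Lambda)\,G^*+C(E^*+S^*)\;.
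  \]
  We choose first $\eta$ and then $\eps_0$ so small that
  $C(\eta+\eps_0\Lambda)\le1/2$. As $G^*$ is finite, the claim follows.
\end{proof}

The smallness assumption on $\Xi$ is now removed by an induction over the
scales. We call a scale $r\in(0,1]$ \emph{coarse} if
\[
\alpha_r\le\eps_1\qquad\text{and}\qquad\delta_r\le\eps_1\;.
\]
Here $\eps_1\in(0,\eps_0]$ is a constant, which will be decreased finitely many
times in the course of this section.

\begin{proposition}\label{pr:apriori}
  At every coarse scale $r$ we have
  $\Xi_r\le C(\delta_r+\alpha_r^\nu)\le\eps_0$. In particular, \eqref{eq:cacc}
  holds at every coarse scale.
\end{proposition}

\begin{proof}
  All scales $\rho\in[r,1]$ are coarse. We have $E\le C\alpha_\rho$ and
  $S\le\delta_\rho^2+4\alpha_\rho^{2\nu}$ at scale $\rho$. Hence
  Lemma~\ref{le:cacc} gives the implication
  \begin{equation}\label{eq:improve}
    \Xi_\rho\le\eps_0\quad\Longrightarrow\quad
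    \Xi_\rho\le C_1(\delta_\rho+\alpha_\rho^\nu)\;.
  \end{equation}
  For $\rho/2\le\rho'\le\rho$, the function $\xi_{\rho'}$ is a bounded multiple
  of a dilation of $\xi_\rho$ by a factor between one and two.
  Thus~\eqref{eq:upper} shows that $\Xi_{\rho'}\le C_2\,\Xi_\rho$.

  At scale one, the Fourier transform of $u^\dagger$ is bounded in $L^2$ and in
  $L^\infty$. Splitting the integral at $|k|=1$, we obtain
  \[
  \norm{u^\dagger-\tilde u}_V^2
  \le C\int(s|k|)^{2b}\,|\widehat{u^\dagger}|^2\,p^{-1}\,dk\le C\alpha^{2\nu}\;.
  \]
  Also $\M(\tilde u)\le C\alpha^{2\nu}$. From~\eqref{eq:xiglobal} and
  $\mathcal{T}(u)\le\mathcal{T}(\tilde u)$ it follows that
  $\Xi_1\le C\norm{u-f}_V\le C_3(\delta+\alpha^\nu)$.

  Choose $\eps_1$ such that $(C_1+C_1C_2+C_3)(\eps_1+\eps_1^\nu)\le\eps_0$. Then
  $\Xi_1\le\eps_0$, and by~\eqref{eq:improve} the bound $\Xi_\rho\le\eps_0$
  passes from $\rho\in[r,1]$ to all $\rho'\in[\rho/2,\rho]$. After finitely many
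  steps we reach $r$, where we apply~\eqref{eq:improve} once more.
\end{proof}

Together with~\eqref{eq:eweak}, the proposition shows that at a coarse scale
\begin{equation}\label{eq:esmall}
  \norm{\zeta_x^2e}_{-a}\le C(\delta+\alpha^\nu)\qquad\text{for all }x\;.
\end{equation}

\subsection{The Edge Set}

Changing the jump set requires finite perturbations $g$, for which the term
$\norm{g}_V^2$ in~\eqref{eq:min} matters. We make this term local by cancelling
moments. Choose $\psi_\mu\in C_c^\infty(B_1)$, $|\mu|<m$, dual to the monomials
$x^\mu$, $|\mu|<m$, and set
\[
\Pi g:=\sum_{|\mu|<m}\Bigl(\int g\,x^\mu\,dx\Bigr)\psi_\mu\;.
\]
Let $g\in L^2$ vanish outside $B_2$, and let $g_0:=g-\Pi g$. The moments of $g$
are bounded by $C\norm{g}_{-a}$, so that $\norm{g_0}_{-a}\le C\norm{g}_{-a}$.
The moments of $g_0$ of order less than $m$ vanish, and Taylor's formula gives
$|\hat g_0(k)|\le C|k|^m\norm{g}_{-a}$ for $|k|\le1$. Since
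$1/p\le C|k|^{-2a}$, there is a constant $C_\Pi$ with
\begin{equation}\label{eq:Pi}
  \norm{\Pi g}_{C^1}+\norm{g-\Pi g}_V\le C_\Pi\norm{g}_{-a}\;.
\end{equation}
If $u+g-\Pi g\in X$, then \eqref{eq:min}, \eqref{eq:upper} and~\eqref{eq:Pi}
yield
\begin{equation}\label{eq:compare}
  \M(u)\le\M(u+g-\Pi g)+C\,WN_a(0)^{1/2}\norm{g}_{-a}+C\norm{g}_{-a}^2\;.
\end{equation}
By~\eqref{eq:esmall} we can decrease $\eps_1$ so that, at coarse scales,
\begin{equation}\label{eq:margin}
  C_\Pi\norm{\zeta_x^2e}_{-a}\le\kappa/2\qquad\text{for all }x\;.
\end{equation}
We will also use that, by convexity,
\begin{equation}\label{eq:convex}
  |(1-\lambda\zeta^2)v+\lambda\zeta w|^2\le(1-\lambda\zeta^2)|v|^2+\lambda|w|^2
\end{equation}
for $v,w\in\R^d$ and $0\le\lambda\le1$.

The following estimate bounds the local energy of $u$ by the noise level and the
oscillation of $u^\dagger$ nearby.

\begin{proposition}\label{pr:energy}
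  At every coarse scale at which $\alpha\le\beta$, we have
  \[
  M^*+E^*\le C\,S^*\;.
  \]
\end{proposition}

\begin{proof}
  We again derive pointwise estimates at the origin. Let $g:=\zeta^2e$ and
  $v:=u+g-\Pi g$. On $B_1$ we have $v=\tilde u-\Pi g$, and elsewhere $v$ is a
  convex combination of $u$ and $\tilde u$. Thus $v\in X$ by~\eqref{eq:Pi}
  and~\eqref{eq:margin}, and $J_v\subset J_u\setminus B_1$. Moreover
  \[
  \nabla v=(1-\zeta^2)\nabla u+\zeta w\,,\qquad
  w:=\zeta\nabla\tilde u+2e\nabla\zeta-\nabla\Pi g\;.
  \]
  By~\eqref{eq:convex}, $\M(v)\le\M(u)-M(0)+\alpha\int|w|^2$. We insert this
  in~\eqref{eq:compare} and use~\eqref{eq:data}, \eqref{eq:eweak}
  and~\eqref{eq:Pi}. The result is $M\le C(WN_a+E+S)$, and
  with~\eqref{eq:star} and~\eqref{eq:cacc},
  \begin{equation}\label{eq:MbyE}
    M^*\le C(E^*+S^*)\;.
  \end{equation}

  It remains to estimate $E$. Let $0<\tau\le1/2$. For almost every $x$, the
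  usual potential estimate for functions of bounded variation gives
  \[
  |e-e*\chi^{(\tau)}|(x)\le C\int_{B_\tau(x)}|x-z|^{1-d}\,d|De|(z)=:I_1(x)+I_2(x)\,,
  \]
  where $I_1$ and $I_2$ are the contributions of $\nabla e$ and of the jump part
  of $De$. The left hand side is also at most $4$, so its square is at most
  $4I_1^2+8I_2$. The kernel has $L^1$ norm $C\tau$, and the jumps of $e$ have
  height at most $2$. Hence
  \[
  \int_{B_2}|e-e*\chi^{(\tau)}|^2
  \le C\tau^2\int_{B_3}|\nabla e|^2+C\tau\,\Hd(J_u\cap B_3)\;.
  \]
  With $\phi\in C_c^\infty(B_3)$ equal to one on $B_{5/2}$, we further have
  $\int_{B_2}|e*\chi^{(\tau)}|^2\le C_\tau\norm{\phi e}_{-a}^2$. We multiply both
  estimates by $\alpha$ and use $\alpha\le\beta$, the bound
  $\M(u;B_3)\le C\,WM(0)$, \eqref{eq:data} and~\eqref{eq:eweak}. This shows that
  \[
  E\le C\tau\,WM+C_\tau\alpha\,WN_a+C_\tau S\;.
  \]
  By \eqref{eq:star}, \eqref{eq:cacc} and~\eqref{eq:MbyE}, it follows that
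  $E^*\le(C\tau+C_\tau\alpha)E^*+C_\tau S^*$. We fix $\tau$ with $C\tau\le1/4$
  and decrease $\eps_1$ so that $C_\tau\eps_1\le1/4$. Then $E^*\le CS^*$,
  and~\eqref{eq:MbyE} completes the proof.
\end{proof}

Next we show that $u$ almost minimises $\M$ alone.

\begin{lemma}\label{le:almost}
  At a coarse scale, let $v\in X$ coincide with $u$ outside some ball $B_1(x)$,
  and let $\norm{v-u}_{-a}\le\kappa/(2C_\Pi)$. Then
  \[
  \M(u)\le\M(v)+C\norm{v-u}_{-a}\;.
  \]
\end{lemma}

\begin{proof}
  We may assume that $x=0$ and $v\ne u$. Let
  $\lambda:=2C_\Pi\norm{v-u}_{-a}/\kappa\in(0,1]$. To make room for the moment
  correction, we first pass to $v':=v+\lambda\zeta^2(\tilde u-v)$. Then
  $|v'|\le1$ everywhere and $|v'|\le1-\lambda\kappa$ on $B_1$. The function
  \[
  g:=v'-u=(1-\lambda)(v-u)+\lambda\zeta^2e
  \]
  satisfies $C_\Pi\norm{g}_{-a}\le\lambda\kappa$ by~\eqref{eq:margin}. Thus
  $v'':=v'-\Pi g$ lies in $X$. We have $J_{v''}\subset J_v$ and
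  \[
  \nabla v''=(1-\lambda\zeta^2)\nabla v+\lambda\zeta w\,,\qquad
  w:=\zeta\nabla\tilde u+2(\tilde u-v)\nabla\zeta-\lambda^{-1}\nabla\Pi g\;.
  \]
  By~\eqref{eq:data} and~\eqref{eq:Pi}, $\alpha\int|w|^2\le C$, and
  so~\eqref{eq:convex} gives $\M(v'')\le\M(v)+C\lambda$. As $\Xi\le1$, the claim
  follows from~\eqref{eq:compare}.
\end{proof}

\begin{proposition}\label{pr:noedge}
  Let $a>d/2-1$. For every $\beta>0$ there is $\eps_*(\beta)>0$ such that, at
  every coarse scale,
  \[
  M(x)\le\eps_*(\beta)\quad\Longrightarrow\quad K_u\cap B_{1/2}(x)=\emptyset\;.
  \]
  In this case the norm of $u$ in $C^{0,1/2}(B_{1/4}(x))$ is bounded by a
  constant that depends, in addition, only on $\alpha$ and $\beta$.
\end{proposition}

\begin{proof}
  Since $a>d/2-1$, the space $H^a$ embeds into $L^q$ for some finite $q>d$. Let
  $\gamma:=1-d/q>0$. If $v\in X$ coincides with $u$ outside $B_\rho(z)$, then by
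  duality $\norm{v-u}_{-a}\le C\rho^{d-1+\gamma}$. For $\rho\le c$,
  Lemma~\ref{le:almost} therefore gives
  \begin{equation}\label{eq:quasi}
    \M(u)\le\M(v)+C\rho^{d-1+\gamma}\;.
  \end{equation}
  Truncation at $\pm1$ does not increase $\M$, so~\eqref{eq:quasi} remains true
  without the restriction $|v|\le1$. The function $w:=(\alpha/\beta)^{1/2}u$ thus
  satisfies
  \[
  F\bigl(w,B_\rho(z)\bigr)=\beta^{-1}\M\bigl(u;B_\rho(z)\bigr)\,,\qquad
  \mathrm{Dev}\bigl(w,B_\rho(z)\bigr)\le C\beta^{-1}\rho^{d-1+\gamma}\;.
  \]

  Fix $\tau\in(0,1)$ with $C_d\tau\le1/2$. Let $z\in B_{1/2}(x)$ and
  $\Phi(\rho):=\rho^{1-d}F(w,B_\rho(z))$, and suppose that
  $\Phi(\rho)\le\eps_\tau$. Then either Lemma~\ref{le:decay} applies, or else
  $\Phi(\rho)\le C\sigma_\tau^{-1}\beta^{-1}\rho^\gamma$. Since always
  $\Phi(\tau\rho)\le\tau^{1-d}\Phi(\rho)$, we obtain in both cases
  \[
  \Phi(\tau\rho)\le\max\bigl\{\Phi(\rho)/2,\ C'\beta^{-1}\rho^\gamma\bigr\}\;.
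  \]
  Choose $\rho_1\le\min\{c,1/2\}$ with $C'\beta^{-1}\rho_1^\gamma\le\eps_\tau$,
  and let $\eps_*(\beta):=\eps_\tau\beta\rho_1^{d-1}$. If
  $M(x)\le\eps_*(\beta)$, then $\Phi(\rho_1)\le\eps_\tau$, and by induction
  $\Phi(\tau^j\rho_1)\to0$. Hence $J_u$ has lower $(d-1)$-density zero at every
  point of $B_{1/2}(x)$. Being rectifiable and of finite measure, $J_u$ has
  density one at $\Hd$-almost all of its points. It follows that
  $\Hd(J_u\cap B_{1/2}(x))=0$.

  Now $u\in H^1(B_{1/2}(x))$. Taking $v=0$ on $B_\rho(z)$ in~\eqref{eq:quasi}, we
  see that $\alpha\int_{B_\rho(z)}|\nabla u|^2\le C(1+\beta)\rho^{d-1}$ for
  $\rho\le c$. Morrey's Dirichlet growth theorem gives the H\"older bound.
\end{proof}

In the opposite direction, we show that $u$ must have an edge wherever
$u^\dagger$ has enough contrast. In the original variables, define
\begin{multline*}
  \con(x,r):=\sup\Bigl\{\int u^\dagger(x+rz)\,\psi(z)\,dz:\\
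  \psi\in C_c^\infty(B_{1/2})\,,\ \int\psi=0\,,\ \norm{\psi}_a\le1\Bigr\}\;.
\end{multline*}

\begin{proposition}\label{pr:detect}
  Let $r$ be a coarse scale and assume that, in the original variables,
  $K_u\cap B_{r/2}(x)=\emptyset$. Then
  \begin{equation}\label{eq:detect}
    \con(x,r)\le C\bigl(\delta_r+\alpha_r^\nu+\alpha_r^{-1/2}\beta_r^\nu\bigr)\;.
  \end{equation}
\end{proposition}

\begin{proof}
  We pass to scale $r$ and take $x=0$. As $\con(x,r)\le C$ and $\alpha\le1$, we
  may assume that $\beta$ is smaller than any given constant. Let
  $\ell:=\beta^{1/(1+b)}$, and consider those cubes of a grid of side length
  $\ell$ that meet $B_{1/2}$. They lie in $B_1$. Let $v$ be obtained from $u$ by
  replacing it, on each of these cubes, by its mean value. Then
  $\norm{v-u}_0\le C$, and Poincar\'e's inequality on the cubes, applied to test
  functions, gives $\norm{v-u}_{-1}\le C\ell$. By interpolation,
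  $\norm{v-u}_{-a}\le C\ell^b$. The faces of the cubes have total area at most
  $C/\ell$. Lemma~\ref{le:almost} therefore yields
  \[
  \alpha\int_{B_{1/2}}|\nabla u|^2\le C(\beta/\ell+\ell^b)\le C\beta^{2\nu}\;.
  \]
  Let $\psi$ be as in the definition of $\con$. Since $u\in H^1(B_{1/2})$,
  Poincar\'e's inequality gives $|\int u\psi|\le C\alpha^{-1/2}\beta^\nu$. On the
  other hand, by~\eqref{eq:upper} and Proposition~\ref{pr:apriori},
  \[
  \Bigl|\int(u^\dagger-u)\psi\Bigr|
  \le\norm{\zeta P\xi}_{-a}+\norm{f-u^\dagger}_{-a}\le C(\delta+\alpha^\nu)\;.
  \]
  Adding the two bounds proves~\eqref{eq:detect}.
\end{proof}

\section{Convergence Rates}

We return to the original variables and prove the main result.

\begin{theorem}\label{th:main}
  Let Assumption~\ref{ass:A} hold with $a>d/2-1$, and let $0<h<1$. There exists
  $\theta_0>0$ such that for all $\theta\in(0,\theta_0]$ and $\eta>0$ there are
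  $L\ge1$ and $\eps>0$, independent of $\omega$, with the following property.
  Let $u^\dagger\in\mathcal{P}(h,\omega)$ have the edge set $\Gamma$, let
  $\norm{y^\delta-Au^\dagger}\le\delta$, and let $t>0$ satisfy
  \[
  t\le\eps\,,\qquad\omega(Lt)\le\eps\,,\qquad\delta\le\eps\,t^{a+d/2}\;.
  \]
  Then every minimiser $u$ of $\mathcal{T}$ over $X$ with $\alpha=t^{2a+2}$ and
  $\beta=\theta t^{2a+1}$ satisfies
  \[
  d_H(K_u,\Gamma)\le Lt
  \]
  and
  \[
  |u-u^\dagger|\le\eta\quad\text{almost everywhere on }
  \{x:\dist(x,\Gamma)>Lt\}\;.
  \]
  In particular, the choice $t=(\delta/\eps)^{2/(2a+d)}$ gives
  \begin{equation}\label{eq:rate}
    d_H(K_u,\Gamma)=O\bigl(\delta^{2/(2a+d)}\bigr)\qquad\text{as }\delta\to0\,,
  \end{equation}
  uniformly on each class $\mathcal{P}(h,\omega)$.
\end{theorem}

\begin{proof}
  At a scale $r=\lambda t$ with $\lambda\ge1$ we have
  \[
  \alpha_r=\lambda^{-2a-2}\,,\qquad\beta_r=\theta\lambda^{-2a-1}\le\theta\,,\qquad
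  \delta_r\le\eps\;.
  \]

  We first show that no edge is missed. Let $x\in\Gamma$ and $r\le h$. Apply
  (P2) with $\rho=r/2$, and let $x+rz'$ and $x+rz''$ be the centres of the two
  balls. Testing with a multiple of
  $\chi^{(h/2)}(\cdot-z')-\chi^{(h/2)}(\cdot-z'')$, we find that
  \[
  \con(x,r)\ge c\,h^{1+a+d/2}=:c_h\;.
  \]
  Let $C$ be the constant in~\eqref{eq:detect}. Choose $\lambda_1\ge1$ such that,
  for $r=\lambda_1t$, we have $\alpha_r\le\eps_1$ and $C\alpha_r^\nu\le c_h/4$.
  Then choose $\theta_0$ with $C\alpha_r^{-1/2}\theta_0^\nu\le c_h/4$. If
  $\eps\le\min\{\eps_1,h/\lambda_1,c_h/(4C)\}$, then $r\le h$ is coarse
  and~\eqref{eq:detect} is violated. By Proposition~\ref{pr:detect},
  $\dist(x,K_u)\le\lambda_1t/2$.

  Next we show that no false edge appears. Let
  $\lambda_2:=\max\{\lambda_1,1/\theta\}$ and $r:=\lambda_2t$, and require
  $\eps\le1/\lambda_2$. Then $r$ is coarse, and $\alpha_r\le\beta_r$ are fixed
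  numbers, independent of $t$. Let $L:=\lambda_2(R+4)$, with $R\ge1$ still to be
  chosen. Let $\dist(x,\Gamma)>Lt$, and consider the problem at scale $r$ near
  $x':=x/r$. By (P1), the rescaled image has oscillation at most $\eps$ on
  $B_{R+4}(x')$. Since its oscillation never exceeds $2$, we have
  $S^*(x')\le2\eps^2+4R^{-b/2}$. Proposition~\ref{pr:energy} gives
  \begin{equation}\label{eq:small}
    M(x')+E(x')\le C\bigl(\eps^2+R^{-b/2}\bigr)\;.
  \end{equation}
  For large $R$ and small $\eps$ this is at most $\eps_*(\beta_r)$, and
  Proposition~\ref{pr:noedge} shows that $x\notin K_u$. Together with the first
  part, we have proved that $d_H(K_u,\Gamma)\le Lt$.

  Finally, still at scale $r$, both $u^\dagger$ and $\tilde u$ differ from the
  number $\tilde u(x')$ by at most $\eps$ on $B_1(x')$. By~\eqref{eq:small}, the
  norm of $u-\tilde u(x')$ in $L^2(B_{1/4}(x'))$ tends to zero as $\eps\to0$ and
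  $R\to\infty$, uniformly in all data. Its H\"older norm stays bounded by
  Proposition~\ref{pr:noedge}, so its supremum norm tends to zero as well. After
  a last adjustment of $R$ and $\eps$, we thus have $|u-u^\dagger|\le\eta$
  almost everywhere near $x$.
\end{proof}

\begin{remark}
  The parameter choice uses $\delta$, $h$ and $\kappa$, but not $\omega$, which
  only determines how small $\delta$ must be. If $t\to0$ and
  $\delta=o(t^{a+d/2})$, then $\eta$ may be taken arbitrarily small, and
  $u\to u^\dagger$ uniformly outside every neighbourhood of $\Gamma$. If the
  data stem from an operator $A^\dagger$ different from the operator $A$ used
  in~\eqref{eq:T}, then the theorem applies with $\delta$ increased by
  $\norm{(A^\dagger-A)u^\dagger}$.
\end{remark}

\begin{remark}
  The exclusion of false edges and the uniform estimate use only (P1). The
  detection of a point $x\in\Gamma$ uses (P2) only at $x$. The proof therefore
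  also applies to images with fading edges: $K_u$ stays within distance $Lt$ of
  $\Gamma$, and it comes within distance $Lt$ of every point at which (P2)
  holds.
\end{remark}

The rate~\eqref{eq:rate} cannot be improved, even for images with only two
values. The proof is the usual comparison of two hypotheses (see~\cite{KorTsy93}
for its use in boundary estimation), with Prouhet--Thue--Morse signs to cancel
moments.

\begin{proposition}\label{pr:lower}
  There are $h_0=h_0(d,\kappa)>0$ and $c>0$ such that the following holds for
  $h\le h_0$, every $\omega$, and all sufficiently small $\delta>0$. For every
  mapping $\hat\Gamma$ from $Y$ to the closed subsets of $\R^d$, there exist
  $u^\dagger\in\mathcal{P}(h,\omega)$ and $y^\delta$ with
  $\norm{y^\delta-Au^\dagger}\le\delta$ and
  \[
  d_H\bigl(\hat\Gamma(y^\delta),\Gamma\bigr)\ge c\,\delta^{2/(2a+d)}\;.
  \]
\end{proposition}

\begin{proof}
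  Let $Q\subset B_1$ be a fixed closed cube in $\{x_d\le0\}$, parallel to the
  axes, whose upper face is centred at the origin. For small $r>0$ let
  \[
  Q_j:=[2jr,(2j+1)r]\times[0,r]^{d-1}\,,\qquad0\le j<2^m\;.
  \]
  Let $\Omega_+$ be the union of $Q$ with the cubes $Q_j$ for which $j$ has an
  even binary digit sum, and let $\Omega_-$ be the union of $Q$ with the other
  cubes. Set $u_\pm:=(1-\kappa)\mathbf{1}_{\Omega_\pm}$.

  Each point of $\partial\Omega_\pm$ touches a cube of side length $r$ inside
  $\Omega_\pm$ and one outside. It is also within distance $r$ of a cube of
  fixed size inside and of one outside. Hence $u_\pm\in\mathcal{P}(h,\omega)$
  for all $h\le h_0(d,\kappa)$, with edge sets $\partial\Omega_\pm$. The centre
  of the upper face of $Q_0$ shows that
  $d_H(\partial\Omega_+,\partial\Omega_-)\ge r$. Moreover, as $m\ge a$,
  \[
  |\hat u_+-\hat u_-|(k)
  =(1-\kappa)\,|\hat{\mathbf{1}}_{Q_0}(k)|\prod_{l=1}^{m}\bigl|1-\exp(-i2^lrk_1)\bigr|
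  \le C(r|k|)^a\,|\hat{\mathbf{1}}_{Q_0}(k)|\;.
  \]
  By~\eqref{eq:symbol}, $\norm{Au_+-Au_-}\le Cr^{a+d/2}$. We choose $r$ such that
  this bound equals $\delta$. Then $y^\delta:=Au_+$ is compatible with both
  images, and $\hat\Gamma(y^\delta)$ has distance at least $r/2$ from one of the
  two edge sets.
\end{proof}

\section{Necessary Conditions}

Every pair $\alpha,\beta>0$ can be written in the form~\eqref{eq:choice}, with
\[
t=\alpha^{1/(2a+2)}\,,\qquad\theta=\beta\,\alpha^{-(2a+1)/(2a+2)}\;.
\]
We now show that $\theta$ has to stay away from both zero and infinity, even if
the data are exact. We let $B:=B_{1/8}((3/4,0,\dots,0))$ and decrease $h_0$ so
that $h_0\le1/8$ and $(1-\kappa)\mathbf{1}_B$ satisfies (P2) for $h\le h_0$.

\begin{theorem}\label{th:necessary}
  Let Assumption~\ref{ass:A} hold with $a>d/2-1$, let $h\le h_0$, and consider
  exact data $y^\delta=Au^\dagger$.
  \begin{itemize}
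  \item[(i)] There is $\theta_1>0$ such that, if $\beta\le1$ and
    $\theta\ge\theta_1$, then $K_u=\emptyset$ for every admissible $u^\dagger$
    and every minimiser $u$.
  \item[(ii)] Let $\alpha_n\to0$ and $\theta_n\to0$. Then there are a modulus
    $\omega$ and an image $u^\dagger\in\mathcal{P}(h,\omega)\cap X$ of finite
    Mumford--Shah energy such that all corresponding minimisers $u_n$ satisfy
    \[
    \limsup_n d_H(K_{u_n},\Gamma)\ge1/2\;.
    \]
    If $\beta_n/\alpha_n$ is bounded, then $\omega(\rho)$ can be taken to be a
    multiple of $\rho^{\nu^2/2}$.
  \end{itemize}
  Consequently, suppose that an a priori choice $\alpha(\delta),\beta(\delta)\to0$
  yields $d_H(K_u,\Gamma)\to0$ as $\delta\to0$ for every
  $u^\dagger\in\bigcup_\omega\mathcal{P}(h,\omega)$ and all data of noise level
  at most $\delta$. Then $\beta\asymp\alpha^{(2a+1)/(2a+2)}$ as $\delta\to0$,
  and in particular $\alpha/\beta\to0$.
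\end{theorem}

\begin{proof}
  As the data are exact, the estimates of Section~3 apply with $\delta=0$.

  (i) At the scale $r:=\beta^{1/(2a+1)}\le1$ we have $\beta_r=1$ and
  $\alpha_r=\theta^{-(2a+2)/(2a+1)}$. For large $\theta$, this scale is coarse,
  and Proposition~\ref{pr:energy} gives $M\le C\alpha_r^{2\nu}\le\eps_*(1)$
  everywhere. By Proposition~\ref{pr:noedge}, $K_u$ is empty.

  (ii) Let $\sigma_n:=\max\{\theta_n,t_n\}\to0$, where we may assume that
  $\sigma_n\le1$, and set
  \[
  r_n:=t_n\,\sigma_n^{-\nu/(2a+2)}\,,\qquad c_n:=\sigma_n^{\nu^2/2}\;.
  \]
  Then $t_n\le r_n\le t_n^{1-\nu/(2a+2)}\to0$. At scale $r_n$, the first
  parameter of the $n$-th problem equals $\sigma_n^\nu$, and the second is at
  most $\sigma_n$. For large $n$ this scale is coarse, and the right hand side
  of~\eqref{eq:detect} is at most
  \begin{equation}\label{eq:threshold}
    C\bigl(\sigma_n^{\nu^2}+\sigma_n^{\nu/2}\bigr)=o(c_n)\;.
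  \end{equation}

  After passing to a sub-sequence, we have $r_1\le1/2$, $r_{n+1}\le r_n/2$, and
  $\sum_nc_n\le1-\kappa$. Fix a non-zero
  $\psi\in C_c^\infty(B_{1/2}\setminus\overline{B}_{1/4})$ with $\int\psi=0$ and
  $|\psi|\le1$, and let
  \[
  w:=\sum_nc_n\,\psi(\cdot/r_n)\,,\qquad u^\dagger:=w+(1-\kappa)\mathbf{1}_B\;.
  \]
  The terms of $w$ are supported in disjoint annuli within $B_{1/4}$. The
  function $w$ is uniformly continuous, and it belongs to $H^1$, because
  $\sum_nc_n^2r_n^{d-2}<\infty$. Hence $u^\dagger$ has finite energy and lies in
  $\mathcal{P}(h,\omega)$ for some $\omega$, with $\Gamma=\partial B$. Testing
  with $\psi/\norm{\psi}_a$ gives $\con(0,r_n)\ge c\,c_n$. In view
  of~\eqref{eq:threshold}, Proposition~\ref{pr:detect} shows that $K_{u_n}$
  meets $B_{r_n/2}$ for all large $n$, whereas $\dist(0,\Gamma)=5/8$.

  If $\beta_n/\alpha_n=\theta_n/t_n$ is bounded, then $\sigma_n=O(t_n)=O(r_n)$.
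  Thus $c_n=O(r_n^{\nu^2/2})$, and $w$ is H\"older continuous with exponent
  $\nu^2/2$.

  For the last assertion, note that exact data are compatible with every noise
  level. Part (i) therefore excludes $\limsup_{\delta\to0}\theta=\infty$, and
  part (ii) excludes $\liminf_{\delta\to0}\theta=0$.
\end{proof}

It remains to discuss the condition $a>d/2-1$, which was used to ensure that
$\xi\in L^q_{\mathrm{loc}}$ for some $q>d$. The same integrability threshold
governs the level sets in total variation regularisation~\cite{IglMer20}. Below
it, Hausdorff convergence fails for every a priori parameter choice.

\begin{proposition}\label{pr:threshold}
  Let Assumption~\ref{ass:A} hold with $a<d/2-1$. Let $u^\dagger$ be admissible,
  let $\alpha,\beta,\delta>0$, and let $U\subset\R^d$ be open and non-empty.
  Then there is $y^\delta$ with $\norm{y^\delta-Au^\dagger}\le\delta$ such that
  $K_u\cap U\neq\emptyset$ for every minimiser $u$.
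\end{proposition}

\begin{proof}
  We place the origin in $U$. Let $c_d$ be the $\Hd$-measure of the union of
  $\partial B_1$ and $B_1\cap\{x_1=0\}$, and let $\Lambda:=c_d\beta$. Choose
  $\psi\in C_c^\infty(B_1)$, odd in $x_1$, with $x_1\psi\ge0$ and
  $\int|\psi|=1$. For small $\rho>0$ set
  \[
  z:=\Lambda\rho^{-1}\psi(\cdot/\rho)\,,\qquad f:=u^\dagger+Pz\,,\qquad
  y^\delta:=Af\;.
  \]
  In what follows, the constants in $O(\cdot)$ are independent of $\rho$ and of
  the minimiser. We have $\norm{Pz}_V\le C\norm{z}_a=O(\rho^{d/2-1-a})$, which
  is at most $\delta$ for small $\rho$.

  The residual is $\xi=z+\xi_0$ with
  $\hat\xi_0=(\widehat{u^\dagger}-\hat u)/p$. We claim that
  $\norm{\xi_0}_{L^\infty}=O(1)$. Indeed, $\mathcal{T}(u)\le\mathcal{T}(0)$ gives
  $\norm{u^\dagger-u}_V=O(1)$, which bounds $\vartheta\hat\xi_0$ in $L^1$, with
  $\vartheta$ as in Lemma~\ref{le:garding}. The symbol $(1-\vartheta)/p$ has
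  negative order and hence an integrable kernel, and $|u^\dagger-u|\le2$. This
  bounds the remaining part.

  Now let $g:=(\sign x_1-u)\mathbf{1}_{B_\rho}$. Then
  $\norm{g}_V^2\le C\norm{g}_0^2=O(\rho^d)$, and~\eqref{eq:min} gives
  \begin{equation}\label{eq:spike}
    \alpha\int_{B_\rho}|\nabla u|^2+2\Lambda\rho^{d-1}-2\int zu
    \le\Lambda\rho^{d-1}+O(\rho^d)\;.
  \end{equation}
  Since $|\int zu|\le\Lambda\rho^{d-1}$, it follows that
  $\int_{B_\rho}|\nabla u|^2=O(\rho^{d-1})$. Suppose that
  $K_u\cap B_\rho=\emptyset$. As $\int z=0$, Poincar\'e's inequality then yields
  $\int zu=O(\rho^{d-1/2})$. For small $\rho$, this contradicts~\eqref{eq:spike}.
\end{proof}

\section{Conclusion}

For the Radon transform, and more generally for operators satisfying
Assumption~\ref{ass:A} with $a>d/2-1$, Mumford--Shah regularisation locates the
edges of all images in $\mathcal{P}(h,\omega)$ up to a Hausdorff error of order
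$\delta^{2/(2a+d)}$. For small $h$, this is the best order that any method can
achieve on the class. For this model, the Hausdorff distance of the edge sets
thus provides the measure of optimality asked for in~\cite{Gra11}.

In this distance, the freedom to let the parameters vanish at different rates is
indispensable. The parameter $\alpha$ determines the resolution $t$, and the
quotient $\theta=\beta/t^{2a+1}$ determines which variations at that resolution
are treated as edges. If $\theta$ is large, true edges are lost, and if $\theta$
tends to zero, continuous variations can be mistaken for edges. The latter
statement concerns images with an unknown modulus of continuity or a small
H\"older exponent. It does not exclude other couplings for images that are known
to be piecewise smooth, nor does Proposition~\ref{pr:lower} exclude faster rates
for smooth edges.

The results apply to global minimisers, to problems on the whole space with a
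translation invariant normal operator, and to images that stay away from the
pointwise bound. The constants $\theta_0$, $\eps$ and $L$ are not explicit.
Bounded domains, severely ill-posed problems, and the limiting case $a=d/2-1$,
which contains the X-ray transform in $\R^3$, are not covered.

\end{document}
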